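# Generalized linear models with discrete graphical predictors: dimension-free recovery from marginal covariances under rapid mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Graph-guided regression rests on the identity $\beta\propto\Sigma^{-1}\mathrm{Cov}(X,Y)$, which for a generalized linear model needs a linearity condition on the predictors. We dispense with this condition for finite-valued Markov random fields on a known graph of bounded degree. We assume bounded potentials, a spectral gap for the Gibbs sampler that is stable under small changes of the potentials, a bounded variance function, and coefficients of bounded Euclidean norm. Then $n\ge C\log p$ unlabelled observations suffice to convert the mean and the marginal covariances of the response into all $p$ regression coefficients, in polynomial time, with total mean squared error $O(1/n)$. No sparsity is needed. If at most $s$ marginal covariances are nonzero and they must be estimated, the minimax rate is $\min\{1,s\log(ep/s)/n\}$, although the coefficient vector can be far from sparse. The method uses an exactly unbiased estimator of the predictor law that is itself a Markov field on the same graph. For logistic regression with three-valued predictors on $b$-ary trees of edge strength $\lambda$, there is a sharp transition: with $s=1$, order $\log p$ observations suffice if $b\lambda^2<1$, and a power of $p$ is necessary if $b\lambda^2>1$.

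**Keywords and phrases:** Graphical structure, generalized linear models, Markov random fields, Poincaré inequality, oracle inequalities, Kesten–Stigum threshold.

## 1. Introduction

Predictors in high-dimensional regression often come with a graph that describes their dependence. Yu and Liu [24] gave a reason why this graph should help in a linear model. If $\Sigma$ is the covariance matrix of the predictors and $\gamma=\mathrm{Cov}(X,Y)$, the coefficient vector is $\Sigma^{-1}\gamma$. When few predictors are marginally associated with the response, its support is therefore a union of a few neighborhoods in the graph of $\Sigma^{-1}$.

Zhou, Zhou and Zhang [25] asked how to carry this idea to generalized linear models (GLMs). They used the relation

$$\beta^*\propto\Sigma^{-1}\gamma \tag{1}$$

from sufficient dimension reduction [6, 13] to motivate a neighborhood penalty, called sGLMg. Doubly sparse versions of the neighborhood penalty are studied in [14, 19]. The error bounds in this literature assume that $\beta^*$ is sparse.

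Relation (1) is derived from the linearity of $\mathbb E(X\mid\beta^{*\top}X)$. This holds for normal predictors, whereas the oracle inequalities of [25] concern bounded predictors, a tension noted in that paper. Approximate versions of (1) are known for linear images of independent variables and well-spread coefficients [10]. For discrete graphical predictors, (1) can fail badly. In an example below, a single marginal covariance is nonzero, yet at least half of the coefficients are nonzero.

This paper shows that the graph remains as useful as (1) suggests, provided it is used to estimate the law of the predictors instead of the support of $\beta^*$. Our upper bounds concern finite-valued Markov fields on a known graph of bounded degree, under the boundedness and mixing assumptions (A1)–(A4) of Section 2.

- **A replacement for (1).** With $n\ge C\log p$ observations of $X$, any estimate of $(\mathbb EY,\gamma)$ can be converted into an estimate of $\beta^*$. Up to a constant factor, the conversion adds only $1/n$ to the squared error, whatever $p$ is and however dense $\beta^*$ is (Theorem 3).
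- **The minimax rate.** If $\gamma$ has at most $s$ nonzero entries, the minimax risk is of order $\min\{1,s\log(ep/s)/n\}$, as for independent predictors (Theorem 4).
- **A polynomial gain over selection methods.** For every $\zeta\in(0,1)$, there are models with $s=1$ and $p\asymp n$ in which every estimate with at most $p/4$ nonzero entries has squared error at least $cn^{-\zeta}$. Our estimator has risk $O(\log n/n)$ in these models (Theorem 5).
- **Limits.** For three-valued predictors on trees, the required sample size jumps from $\log p$ to at least a power of $p$ at the Kesten–Stigum threshold (Theorem 5). Without a Markov assumption, even a known diagonal $\Sigma$ leaves a sample size of order $p$ necessary (Proposition 2).

The difficulty is that the predictor law has order $p$ parameters. It cannot be learned in total variation when $n\ll p$ [5]. Each parameter can be learned from order $\log p$ observations [12], but a small bias shared by many parameters can be strongly amplified. We remove the bias by adding the sufficient statistics of one held-out observation to binomial estimates of the parameters. The fitted field is then exactly the conditional law of that observation.

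The closest earlier results on estimating a field from $O(\log p)$ observations for later use are [3, 4]. They concern low-order marginals of tree Ising models. We need the Euclidean norm of a $p$-dimensional covariance vector, on graphs with cycles.

Several ingredients are borrowed. The local expansion of a Markov field and the use of independent sets follow Besag [2], and the coin construction extends von Neumann's [21]. That a Gibbs measure with suitably planted noise is a posterior law goes back to Nishimori [17] and underlies stochastic localization [7, 8], where third moments are also controlled by Poincaré inequalities. Our spectral gap proof for trees adapts [15]; see also [1].

Section 2 gives the model and the estimator, Section 3 the upper bounds and the minimax rate, and Section 4 the limits. Section 5 concludes. Proofs are in the Appendix.

## 2. Generalized linear models with discrete graphical predictors

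Given $X$, let $Y$ have density $\exp\{y\eta-\phi(\eta)\}$ with respect to a fixed measure, where $\eta=\beta_0^*+\beta^{*\top}X$. Thus $\mathbb E(Y\mid X)=\phi'(\eta)$. Write $y^*=\mathbb EY$ and $\gamma=\mathrm{Cov}(X,Y)$. The norm $\|\cdot\|$ is Euclidean.

The predictors take values in $\{0,1,\dots,q\}^p$. Let $G$ be a graph on $\{1,\dots,p\}$, and let $N(i)$ be the set of neighbors of $i$, excluding $i$. Fix a family $\mathcal C$ of nonempty cliques that contains all singletons and is closed under taking nonempty subsets. Let $\mathcal A$ be the set of indices $\alpha=(A,z)$ with $A\in\mathcal C$ and $z\in\{1,\dots,q\}^A$. Put

$$T_\alpha(x)=1\{x_A=z\},\qquad \mu_\theta(x)\propto\exp\Big\{\sum_{\alpha\in\mathcal A}\theta_\alpha T_\alpha(x)\Big\}. \tag{2}$$

If $\mathcal C$ contains all cliques, (2) covers every strictly positive Markov field on $G$ [2]. If it contains only vertices and edges, (2) covers the pairwise fields. We assume the following.

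- (A1) $X$ has law $\mu=\mu_\theta$ with $\|\theta\|_\infty\le L$. The graph $G$ and the family $\mathcal C$ are known, and $G$ has maximum degree at most $\Delta$.
- (A2) There are $r\in(0,1]$ and $\tau<\infty$ such that, whenever $\|\theta'-\theta\|_\infty\le r$, every function $g$ satisfies
$$\mathrm{Var}_{\theta'}(g)\le\tau\sum_{i=1}^p\mathbb E_{\theta'}\mathrm{Var}_{\theta'}(g\mid X_{-i}). \tag{3}$$
- (A3) $\phi$ is twice continuously differentiable on $\mathbb R$, and $\phi''$ is positive and bounded.
- (A4) $\|\beta^*\|\le B$ and $|\mathbb E\eta|\le B$.

**Remark:** The Poincaré inequality (3) says that the Gibbs sampler relaxes within $\tau p$ single-site updates. Assumption (A3) covers logistic, binomial and normal regression, but not Poisson regression. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $q,\Delta,L,r,\tau,\phi$ and $B$.

Each vertex belongs to at most $D=(q+1)^{\Delta+1}$ indices. Choose an *anchor* $i(\alpha)\in A$ for every $\alpha=(A,z)$. By greedy coloring, split $\mathcal A$ into $D(\Delta+1)$ classes so that the anchors within a class are distinct and nonadjacent.

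Suppose that we have $n$ independent observations of $X$. Set one aside and call it $X^\circ$. Divide the rest evenly among the classes, and cut each share into blocks of $2^\Delta$ observations, discarding remainders. The estimator has three steps.

- **Count.** Consider $\alpha=(A,z)$ with anchor $i$, and a block belonging to its class. By a fixed rule, assign a different observation of the block to each $H\subset A\setminus\{i\}$. Let $\omega^H$ be the configuration on $N(i)$ that equals $z$ on $H$ and $0$ elsewhere. The block shows *heads* if, for every $H$, the assigned observation equals $\omega^H$ on $N(i)$, and its $i$th coordinate is $z_i$ when $|A\setminus H|$ is odd and $0$ when $|A\setminus H|$ is even. It shows *tails* if the same holds with the two values of the $i$th coordinate interchanged. Let $K_\alpha$ count the heads, and let $m_\alpha$ count the heads and tails together.

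- **Plant.** Put $S_\alpha=K_\alpha+T_\alpha(X^\circ)$ and define the probability distribution
$$\nu(x)\propto\prod_{\alpha\in\mathcal A}\binom{m_\alpha}{S_\alpha-T_\alpha(x)}. \tag{4}$$
Binomial coefficients outside their range are zero; note that $\nu(X^\circ)>0$. If $1\le S_\alpha\le m_\alpha$ for all $\alpha$, then
$$\nu=\mu_{\tilde\theta},\qquad \tilde\theta_\alpha=\log\frac{S_\alpha}{m_\alpha+1-S_\alpha}. \tag{5}$$

- **Solve.** Given estimates $\hat y$ and $\hat\gamma$, let $(\hat a,\hat\beta)$ minimize the convex function
$$\Psi(a,\beta)=\mathbb E_\nu\,\phi\big(a+\beta^\top(X-\mathbb E_\nu X)\big)-a\hat y-\beta^\top\hat\gamma \tag{6}$$
over $\mathcal K=\{|a|\le B+1,\ \|\beta\|\le B\}$.

The responses enter only through $\hat y$ and $\hat\gamma$.

## 3. Theoretical properties

### 3.1. The mixing assumption

For an edge of a pairwise field, with positive edge factor $\psi(x,y)$, define its *strength* as $\tanh(\Lambda/4)$, where

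$$\Lambda=\max_{x,x',y,y'}\log\frac{\psi(x,y)\psi(x',y')}{\psi(x,y')\psi(x',y)}.$$

For an Ising coupling $J$, the strength is $\tanh|J|$.

**Proposition 1.** *Under (A1), each of the following implies (A2), with $r$ and $\tau$ independent of $p$.*

- *(a) Dobrushin's influence matrix has operator norm at most $1-\delta$, for a fixed $\delta>0$. Its $(i,j)$ entry is the largest total variation change in the conditional law of $X_i$ caused by changing $X_j$.*
- *(b) The field is binary and pairwise, with law proportional to $\exp(x^\top Jx/2+h^\top x)$ in $\pm1$ coordinates, and the spectrum of $J$ lies in an interval of length $1-\delta$, for a fixed $\delta>0$.*
- *(c) $G$ is a rooted tree in which every vertex has at most $b$ children, all edge strengths are at most $\lambda$, and $b\lambda^2<1$.*

Case (c) extends beyond the uniqueness regime $b\lambda<1$. There, (A2) holds even though a small common change at distant vertices can alter the law of the root by a constant amount. This is why bias matters.

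### 3.2. Estimating the law of the predictors

**Theorem 1.** *Let $X$ have law (2), with any $\theta$ and any $n\ge1$. Then $\nu$ is the conditional law of $X^\circ$ given $(m_\alpha,S_\alpha)_{\alpha\in\mathcal A}$. In particular, $\mathbb E\,\nu(x)=\mu(x)$ for every $x$.*

Write $\mathrm{osc}_i(f)$ for the largest change in $f$ caused by changing coordinate $i$.

**Theorem 2.** *Assume (A1) and (A2), and let $n\ge C\log(2p)$. For every $f$ with $\sum_i\mathrm{osc}_i(f)^2\le1$,*

$$\mathbb E(\mathbb E_\nu f-\mathbb E_\mu f)^2+\mathbb E\big\|\mathrm{Cov}_\nu(X,f)-\mathrm{Cov}_\mu(X,f)\big\|^2\le\frac Cn .$$

The second term sums $p$ squared errors. For the sample covariance, this sum is typically of order $p/n$.

### 3.3. The oracle inequality and the minimax rate

The next theorem is the main result.

**Theorem 3.** *Assume (A1)–(A4), and let $n\ge C\log(2p)$. For any estimators $\hat y$ and $\hat\gamma$, which may depend on the same data as $\nu$,*

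$$\mathbb E\|\hat\beta-\beta^*\|^2\le C\Big\{\frac1n+\mathbb E(\hat y-y^*)^2+\mathbb E\|\hat\gamma-\gamma\|^2\Big\}.$$

In the linear model, knowing $\Sigma$ lets one pass from $\hat\gamma$ to $\Sigma^{-1}\hat\gamma$. Theorem 3 gives the same ability in a GLM, with the graph in place of $\Sigma$. One setting where this matters is the joint analysis of summary statistics [23], in which $\hat\gamma$ comes from a large study and only a small reference sample of predictors is available.

Now suppose that we observe $n$ independent pairs $(X,Y)$. Let $\mathcal P(s)$ be the class of models that satisfy (A1)–(A4), for given $G$, $\mathcal C$ and constants, and have at most $s$ nonzero marginal covariances. Assume that the constants admit $\theta=0$; by Proposition 1(a), this holds if $\tau\ge2$ and $r$ is small.

**Theorem 4.** *For all $n\ge1$ and $1\le s\le p$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P(s)}\mathbb E\|\tilde\beta-\beta^*\|^2\asymp\min\Big\{1,\frac{s\log(ep/s)}n\Big\}.$$

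*The rate is attained by $\hat\beta$ when $\hat y$ is the sample mean and $\hat\gamma$ keeps the $s$ sample covariances of largest absolute value.*

### 3.4. Computation

Outside an event of probability $O(1/n)$, the fitted field satisfies (3) and $\min_x\nu(x)\ge e^{-Cp}$. Polynomially many Gibbs updates then produce any polynomial number of draws whose joint law is within $1/n$, in total variation, of independent sampling from $\nu$.

First project $(\hat y,\hat\gamma)$ onto a ball of constant radius containing $(y^*,\gamma)$, which does not increase its error. Next, $O(pn^2)$ draws estimate $\mathbb E_\nu X$ with expected error $O(1/n)$, which changes $\Psi$ uniformly on $\mathcal K$ by the same order.

Stochastic gradients of (6) have second moment $O(p)$. Projected stochastic gradient descent with averaging therefore has expected optimization error $O(\sqrt{p/k})$ after $k$ steps [16]. Taking $k$ of order $pn^2$ makes this $O(1/n)$. By inequality (11) below, Theorems 3 and 4 hold for the resulting polynomial-time estimator.

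## 4. Limits of graphical information

Fix $b\ge2$ and $\lambda\in(0,1)$. Let $G$ be the complete $b$-ary tree of depth $R\ge1$, with $p$ vertices. Let $\mathcal T$ be the class of logistic models on $G$ with $q=2$, edge strengths at most $\lambda$, $\|\theta\|_\infty\le L$, (A4) with $B=2$, and at most one nonzero marginal covariance. Take $L$ sufficiently large in terms of $b$ and $\lambda$. Constants in the next theorem depend only on $b,\lambda$ and $L$.

**Theorem 5.**

- *(a) If $b\lambda^2<1$, the minimax squared error over $\mathcal T$ is of order $\min\{1,\log p/n\}$.*
- *(b) If $b\lambda^2>1$, put $\kappa=\log(b\lambda^2)/\log b$. The minimax squared error is at least $c$ whenever $n\le cp^\kappa$. This remains true if all eigenvalues of $\Sigma$ are required to lie in $[1/4,1]$.*
- *(c) If $1/b<\lambda<1/\sqrt b$, put $\zeta=-\log(b\lambda^2)/\log b\in(0,1)$. Then $\mathcal T$ contains a model in which every vector with at most $p/4$ nonzero entries is at squared distance at least $cp^{-\zeta}$ from $\beta^*$.*

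The value $b\lambda^2=1$ is the Kesten–Stigum threshold [11]. Parts (a) and (b) show that, on this family, Proposition 1(c) reaches the boundary of what is statistically possible. They also show that eigenvalue conditions on $\Sigma$ cannot replace (A2).

Part (c) applies to selection methods. Whenever the Lasso or sGLMg problem has a solution, it has one with at most $n$ active variables or neighborhoods, respectively. To see this, fix the fitted values and the directions of the active groups, and take a basic solution of the resulting linear program. With $n=\lfloor p/\{4(b+2)\}\rfloor$, such a solution has squared error at least $cn^{-\zeta}$ for every tuning parameter. Our estimator has risk $O(\log n/n)$, and $\zeta$ tends to zero as $\lambda$ approaches the threshold.

Finally, the graph must describe conditional independence. The graph of $\Sigma^{-1}$ is not enough.

**Proposition 2.** *Consider logistic models with predictors in $\{0,1,2\}^p$, $p\ge2$, covariance matrix $\mathrm{diag}(1/2,1,\dots,1)$, (A4) with $B=2$, and $\gamma_j=0$ for all $j>1$. There is a universal $c>0$ such that the minimax squared error for $\beta^*$ is at least $c$ whenever $n\le cp$.*

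## 5. Conclusion

For finite-valued Markov predictors satisfying (A1)–(A4), the passage from marginal covariances to GLM coefficients costs $O(1/n)$ in squared error, with no linearity condition and no sparsity of the coefficients. Sparse marginal covariances then give the same minimax rate as for independent predictors.

The constants in our proofs grow very quickly with the degree, and we make no claim about practical sample sizes. Growing degree, continuous predictors, an unknown graph and the critical case $b\lambda^2=1$ are not covered.

## Appendix: Proofs

Let $x^{i\to y}$ be $x$ with coordinate $i$ replaced by $y$. We often use (3) through

$$\mathbb E\,\mathrm{Var}(g\mid X_{-i})\le\mathbb E\max_y\{g(X^{i\to y})-g(X)\}^2. \tag{7}$$

For $\|\theta'\|_\infty\le L+1$, all single-site conditional probabilities of $\mu_{\theta'}$ are at least $c$.

**Proof of Theorem 1.** Fix $\alpha=(A,z)$ with anchor $i$. By (2),

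$$\ell_H:=\log\frac{\mu(X_i=z_i\mid X_{N(i)}=\omega^H)}{\mu(X_i=0\mid X_{N(i)}=\omega^H)}=\sum_{H'\subset H}\theta_{(H'\cup\{i\},\,z_{H'\cup\{i\}})}.$$

Möbius inversion gives

$$\theta_\alpha=\sum_{H\subset A\setminus\{i\}}(-1)^{|A\setminus H|-1}\ell_H.$$

Hence, given that a block has the required neighbor configurations, the odds of heads against tails are $e^{\theta_\alpha}$.

In the observations of each class, condition on all coordinates other than the anchors of that class. The anchors form an independent set, so the remaining variables are independent across anchors and observations. Condition further on which blocks show either heads or tails for each $\alpha$. This preserves independence across indices, because their anchors are distinct, and across blocks. It follows that, given $m=(m_\alpha)$, the counts are independent with

$$K_\alpha\sim\mathrm{Bin}(m_\alpha,\pi_\alpha),\qquad \frac{\pi_\alpha}{1-\pi_\alpha}=e^{\theta_\alpha}.$$

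They are also independent of $X^\circ$. As a function of $x$, therefore,

$$\mathbb P(X^\circ=x,\,S=s\mid m)\propto\prod_\alpha e^{\theta_\alpha T_\alpha(x)}\binom{m_\alpha}{s_\alpha-T_\alpha(x)}e^{\theta_\alpha\{s_\alpha-T_\alpha(x)\}}.$$

The factors involving $\theta_\alpha T_\alpha(x)$ cancel, leaving (4). ∎

**Proof of Theorem 2.** We begin with a lemma. A tilde on $X$ or $f$ denotes centering under the measure in use.

**Lemma S.1.** *Let a law on $\{0,\dots,q\}^p$ satisfy (3). Let $(g_l)$ be centered functions with $|g_l|\le1$. Suppose that each depends on at most $\Delta+1$ coordinates and that each coordinate affects at most $(\Delta+1)D$ of them. Then, for every $f$ and $u$,*

$$\sum_l\mathrm{Cov}(f,g_l)^2+\sum_l\|\mathbb E(\tilde X\tilde fg_l)\|^2\le C\,\mathrm{Var}(f),\qquad \mathbb E(u^\top\tilde X)^4\le C\|u\|^4.$$

*Proof.* Write $l\sim i$ if $g_l$ depends on coordinate $i$. Changing that coordinate changes $\sum_lv_lg_l$ by at most $2\sum_{l\sim i}|v_l|$. By (3) and (7),

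$$\mathrm{Var}\Big(\sum_lv_lg_l\Big)\le C\|v\|^2. \tag{8}$$

The same argument gives $\mathrm{Var}(u^\top X)\le C\|u\|^2$.

For a matrix $M$, put $Q=\sum_{j,l}M_{jl}\tilde X_jg_l$. Changing coordinate $i$ changes $Q$ by at most

$$q\Big|\sum_lM_{il}g_l\Big|+2\sum_{l\sim i}\Big|\sum_jM_{jl}\tilde X_j\Big|+2q\sum_{l\sim i}|M_{il}|.$$

Square, take expectations, and sum over $i$. The two variance bounds just proved, together with (3), give

$$\mathrm{Var}(Q)\le C\|M\|_F^2.$$

Now $\mathrm{Cov}(f,Q)=\sum_{j,l}M_{jl}\mathbb E(\tilde X_j\tilde fg_l)$. Apply Cauchy–Schwarz and maximize over $\|M\|_F\le1$ to bound the second sum in the lemma. The first sum follows from (8) in the same way. For the fourth moment, take $g_l=\tilde X_l/q$ and $M=uu^\top$. ∎

*The good event.* Every configuration on $N(i)\cup\{i\}$ has probability at least $c$, so each block shows heads with probability at least $c$. There are at least $cn$ blocks per class, and $|\mathcal A|\le Dp$. By Hoeffding's inequality,

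$$\mathbb P\big(\min_\alpha m_\alpha<cn\big)\le Cpe^{-cn}.$$

Fix $m$ with $cn\le m_\alpha\le n$ for all $\alpha$. Until the last paragraph of the proof, all expectations are conditional on $m$.

Call $S$ *good* if $|S_\alpha-\pi_\alpha m_\alpha|\le c_0m_\alpha$ for all $\alpha$. Choose $c_0$ so small that, for $n\ge C$, a good $S$ satisfies

$$\min\{S_\alpha,\,m_\alpha-S_\alpha\}\ge cn\quad\text{for all }\alpha,\qquad \|\tilde\theta-\theta\|_\infty\le r.$$

Then $\nu$ satisfies (3) and $\mathrm{Var}_\nu(f)\le\tau$. The probability that $S$ is not good is at most $Cpe^{-cn}$.

Subtracting a constant, assume $|f|\le\sqrt p$. Put

$$F(S)=\big(\mathbb E_\nu f,\ \mathrm{Cov}_\nu(X,f)\big).$$

Then $\|F(S)\|\le Cp$ for every possible $S$.

*Local changes of $S$.* Let $S$ be good. Consider either of the two families of shifts

$$v_l=e_\alpha\quad(\alpha\in\mathcal A),\qquad\text{or}\qquad v_l=T(x^{i\to y})-T(x)\quad(1\le i\le p,\ 0\le y\le q),$$

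where $x$ is any fixed configuration and $e_\alpha$ is a coordinate vector. Each shift changes at most $D$ parameters in (5), each by $O(1/n)$, and all the corresponding cliques share a vertex. So the fitted law $\nu_l$ at $S+v_l$ satisfies

$$d\nu_l/d\nu=1+g_l,\qquad \mathbb E_\nu g_l=0,\qquad |g_l|\le C/n,$$

where $g_l$ depends on one vertex and its neighbors. After rescaling, Lemma S.1 applies to $(g_l)$. The exact identities

$$\mathbb E_{\nu_l}f-\mathbb E_\nu f=\mathrm{Cov}_\nu(f,g_l),$$

$$\mathrm{Cov}_{\nu_l}(X,f)-\mathrm{Cov}_\nu(X,f)=\mathbb E_\nu(\tilde X\tilde fg_l)-\mathrm{Cov}_\nu(X,g_l)\,\mathrm{Cov}_\nu(f,g_l),$$

and the bound $\|\mathrm{Cov}_\nu(X,g_l)\|\le C/n$, yield

$$\sum_l\|F(S+v_l)-F(S)\|^2\le C/n^2. \tag{9}$$

*Variance.* For $K\sim\mathrm{Bin}(m_0,\pi)$, the Efron–Stein inequality over the individual trials gives

$$\mathrm{Var}\,h(K)\le\pi\,\mathbb E\big[(m_0-K)\{h(K+1)-h(K)\}^2\big].$$

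Tensorize this over $\alpha$, conditionally on $X^\circ$. Then apply (3), (7) and Jensen's inequality to $\mathbb E(F\mid X^\circ)$. We obtain

$$\begin{aligned}\mathbb E\|F-\mathbb EF\|^2\le{}&n\,\mathbb E\sum_{\alpha:K_\alpha<m_\alpha}\|F(S+e_\alpha)-F(S)\|^2\\&+\tau\,\mathbb E\sum_{i,y}\big\|F\big(S+T((X^\circ)^{i\to y})-T(X^\circ)\big)-F(S)\big\|^2.\end{aligned}$$

Every argument of $F$ here is a possible value of $S$. Use (9) when $S$ is good and $\|F\|\le Cp$ otherwise. For $n\ge C\log(2p)$, this gives

$$\mathbb E\|F-\mathbb EF\|^2\le C/n+Cnp^4e^{-cn}\le C/n. \tag{10}$$

*Bias.* By Theorem 1, $\mathbb E_\nu f$ is unbiased. The law of total covariance gives

$$\mathrm{Cov}_\mu(X,f)-\mathbb E\,\mathrm{Cov}_\nu(X,f)=\mathrm{Cov}(\mathbb E_\nu X,\mathbb E_\nu f).$$

For a unit vector $u$, Theorem 1 also gives

$$\mathrm{Var}(\mathbb E_\nu u^\top X)\le\mathrm{Var}_\mu(u^\top X)\le C.$$

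Thus the squared norm of the bias is at most $C\,\mathrm{Var}(\mathbb E_\nu f)$, which is at most $C/n$ by (10).

Finally, average over $m$. The excluded values of $m$ contribute at most $Cp^3e^{-cn}\le C/n$. ∎

**Proof of Theorem 3.** We use an elementary curvature bound.

**Lemma S.2.** *If $\mathbb P(|V|\ge c_0)\ge c_0$ and $\mathbb EZ^2\le C_0$, then $\mathbb E\{V^2\phi''(Z)\}\ge c_1$, where $c_1>0$ depends only on $c_0,C_0$ and $\phi$.*

*Proof.* With probability at least $c_0/2$, both $|V|\ge c_0$ and $Z^2\le2C_0/c_0$ hold. The function $\phi''$ has a positive minimum on this range. ∎

Let $\mathcal E$ be the event that $m$ and $S$ are as in the good event above and $|\mathbb E_\nu\eta-\mathbb E_\mu\eta|\le1$. Theorem 2, applied to $\eta/(qB)$, and Chebyshev's inequality give $\mathbb P(\mathcal E^c)\le C/n$. The loss is always at most $4B^2$, so it suffices to work on $\mathcal E$.

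For any $u$, there is an independent set $I$ with $\sum_{i\in I}u_i^2\ge\|u\|^2/(\Delta+1)$. Conditioning on the coordinates outside $I$ shows that

$$\mathrm{Var}_\nu(u^\top X)\ge c\|u\|^2.$$

Hence, for a unit vector $(u_0,u)$, the variable $V=u_0+u^\top\tilde X$ satisfies $\mathbb E_\nu V^2\ge c$. By Lemma S.1, it also satisfies $\mathbb E_\nu V^4\le C$. The Paley–Zygmund inequality gives $\nu(|V|\ge c)\ge c$.

For $(a,\beta)\in\mathcal K$, we have $\mathbb E_\nu(a+\beta^\top\tilde X)^2\le C$. Lemma S.2 now shows that the Hessian of $\Psi$ is at least $cI$ throughout $\mathcal K$.

The point $w^\circ=(\mathbb E_\nu\eta,\beta^*)$ belongs to $\mathcal K$, and the argument of $\phi$ in (6) equals $\eta$ at this point. With $f=\phi'(\eta)$,

$$\nabla\Psi(w^\circ)=\big(\mathbb E_\nu f-\hat y,\ \mathrm{Cov}_\nu(X,f)-\hat\gamma\big).$$

By strong convexity, any $w\in\mathcal K$ with $\Psi(w)\le\min_{\mathcal K}\Psi+\epsilon$ satisfies

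$$\|w-w^\circ\|^2\le C\{\|\nabla\Psi(w^\circ)\|^2+\epsilon\}. \tag{11}$$

Finally, $\mathbb E_\mu f=y^*$, $\mathrm{Cov}_\mu(X,f)=\gamma$, and $\sum_i\mathrm{osc}_i(f)^2\le C\|\beta^*\|^2$. Theorem 2 and the triangle inequality complete the proof. ∎

**Proof of Theorem 4.** *Upper bound.* If $n<C\log(2p)$, the claimed rate is bounded below by a constant and there is nothing to prove. Otherwise we apply Theorem 3.

We have $\mathrm{Var}(Y)=\mathbb E\phi''(\eta)+\mathrm{Var}\,\phi'(\eta)\le C$, so $\mathbb E(\hat y-y^*)^2\le C/n$. Let $\bar\gamma$ be the vector of sample covariances, with divisor $n$, and define the norm

$$\|v\|_*=\max_{|J|\le2s}\|v_J\|.$$

Since $\hat\gamma$ is a best $s$-sparse approximation of $\bar\gamma$, we have $\|\hat\gamma-\gamma\|\le2\|\bar\gamma-\gamma\|_*$. Also,

$$\bar\gamma-\gamma=\frac1n\sum_{k=1}^n(\tilde X_k\tilde Y_k-\gamma)-(\bar X-\mathbb EX)(\bar Y-y^*),$$

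where $k$ indexes observations and tildes denote population centering. The last term has mean squared $\|\cdot\|_*$-norm at most $Cs/n$.

Symmetrize the first term with independent random signs. Given the data, each coordinate is then sub-Gaussian with variance proxy $q^2n^{-2}\sum_k\tilde Y_k^2$. For any $p$ centered variables with variance proxy $\sigma^2$, dependent or not, the expected sum of the $2s$ largest squares is at most $C\sigma^2s\log(ep/s)$. This follows by applying Jensen's inequality to $\exp(x^2/4\sigma^2)$. Therefore

$$\mathbb E\|\hat\gamma-\gamma\|^2\le Cs\log(ep/s)/n.$$

*Lower bound.* Take $\theta=0$ and $\eta=\beta^\top(X-\mathbb EX)$. The predictors are independent, so $\beta_j=0$ implies $\gamma_j=0$. The Kullback–Leibler divergence between the laws of $n$ observations under $\beta$ and $\beta'$ is at most $Cn\|\beta-\beta'\|^2$.

For every $\delta>0$, there are at least $\max\{2,e^{cs\log(ep/s)}\}$ vectors that are $s$-sparse, have norm at most $\delta$, and are separated by $c\delta$; see [18]. Take $\delta^2=c\min\{1,s\log(ep/s)/n\}$. Fano's inequality, or the two-point bound when the packing has bounded size, gives the result [20]. ∎

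**Proof of Proposition 1.** (a) Wu [22] proved (3) with $\tau=(1-\varrho)^{-1}$ whenever the influence matrix has spectral radius $\varrho<1$. Changing $\theta$ by $r$ in the maximum norm changes each entry by $O(r)$. Each row and column has at most $\Delta$ nonzero entries, so the operator norm also changes by $O(r)$.

(b) Eldan, Koehler and Zeitouni [9] proved (3) with $\tau=(1-\|J\|_{\rm op})^{-1}$ for $0\preceq J\prec I$ and arbitrary $h$. Adding a multiple of $I$ to $J$ does not change the law. Changing $\theta$ by $r$ changes $J$ by at most $\Delta r$ in operator norm.

(c) A change of size $r$ increases an edge strength by at most $r$. It therefore suffices to prove (3) for fields with parameters bounded by $L+1$ and strengths at most $\lambda$, where $b\lambda^2<1$.

Two laws whose log density ratio has oscillation at most $\Lambda$ are within $\tanh(\Lambda/4)$ in total variation. So every transition kernel proportional to $u(x)\psi(x,y)$, with $u>0$, contracts total variation by the factor $\lambda$.

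Let $G_v$ be the subtree rooted at $v$. Let $E_v$ integrate out $G_v$, conditionally on all other coordinates, and let $E_v^-$ integrate out $G_v\setminus\{v\}$. Put

$$a_v=\mathbb E(E_v^-g-E_vg)^2.$$

Let $G_{v,\ell}$ consist of the vertices of $G_v$ within distance $\ell$ of $v$, and let $\mathcal H_{v,\ell}$ be generated by these vertices and all those outside $G_v$.

Reveal the vertices of $G_{v,\ell}$ in breadth-first order. By the Markov property, the martingale increment of $g$ at $w$ is a conditional expectation of $E_w^-g-E_wg$. Thus

$$\mathbb E\{\mathbb E(g\mid\mathcal H_{v,\ell})-E_vg\}^2\le\sum_{w\in G_{v,\ell}}a_w. \tag{12}$$

In particular, $\mathrm{Var}(g)\le\sum_va_v$.

Now fix the configuration outside $G_v$. Under the resulting law, let $\chi$ be a centered function of $X_v$ with unit variance, so that $|\chi|\le C$. Let $\chi_\ell$ be its conditional expectation given the descendants at distance exactly $\ell$.

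Changing one such descendant changes $\chi_\ell$ by at most $C\lambda^\ell$, by contraction along the path to $v$. For two values of $X_v$, the downward chains can be coupled with at most $(b\lambda)^\ell$ expected disagreements at distance $\ell$. Hence

$$\mathrm{Var}(\chi_\ell)=\mathrm{Cov}(\chi,\chi_\ell)\le C(b\lambda^2)^\ell.$$

Let $g_v$ be obtained from $g$ by integrating out the block $G_{v,\ell-1}$. The Markov property gives

$$\mathrm{Cov}(\chi,g)=\mathrm{Cov}(\chi,g-g_v)+\mathrm{Cov}\big(\chi_\ell,\mathbb E(g\mid\mathcal H_{v,\ell})\big).$$

Maximize over $\chi$, square, and average over the outside configuration. By (12),

$$a_v\le2\mathbb E(g-g_v)^2+C(b\lambda^2)^\ell\sum_{w\in G_{v,\ell}}a_w.$$

Each $w$ occurs in at most $\ell+1$ of these sums. Choose a constant $\ell$ with $C(\ell+1)(b\lambda^2)^\ell\le1/2$. Then

$$\mathrm{Var}(g)\le\sum_va_v\le4\sum_v\mathbb E(g-g_v)^2.$$

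Each block has bounded size, and its conditional law is comparable to the uniform law. The Efron–Stein inequality for the uniform law therefore gives

$$\mathbb E(g-g_v)^2\le C\sum_{w\in G_{v,\ell-1}}\mathbb E\,\mathrm{Var}(g\mid X_{-w}).$$

Each vertex lies in at most $\ell$ blocks, and (3) follows. ∎

**Proof of Theorem 5.** Part (a) follows from Proposition 1(c) and the proof of Theorem 4, whose lower bound uses only $\theta=0$. Parts (b) and (c) use one construction.

*The predictors.* Let $o$ be the root, and let $N=b^R\ge p/2$ be the number of leaves. Let $U_o$ be uniform on $\{0,1\}$. Each child independently copies its parent with probability $(1+\lambda)/2$ and takes the other value otherwise.

Choose signs $\sigma_v$ for the leaves, and put

$$\varepsilon=\rho\min\{1,(b\lambda^2)^{-R/2}\},$$

where $\rho\le1/2$ is a small constant. Independently of $U$, take independent signs $\xi_v$, with mean $\varepsilon_v=\varepsilon\sigma_v$ at the leaves and $\varepsilon_v=0$ elsewhere. Define

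$$V_v=U_v\xi_v,\qquad X_v=1+V_v.$$

Since $U_v=|V_v|$, this is a strictly positive pairwise field on the tree. Its edge strengths equal $\lambda$, and its parameters are bounded in terms of $b$ and $\lambda$. Its covariance matrix is

$$\Sigma=\mathrm{diag}\{(1-\varepsilon_v^2)/2\}+\big(\varepsilon_u\varepsilon_v\lambda^{d(u,v)}/4\big)_{u,v},$$

where $d$ is the graph distance. The second matrix is positive semidefinite. Its absolute row sums are at most

$$\varepsilon^2\sum_{k=0}^R(b\lambda^2)^k\le C\rho^2.$$

For small $\rho$, the eigenvalues of $\Sigma$ therefore lie in $[1/4,1]$.

*The response.* Put

$$M=N^{-1/2}\sum_{v\text{ leaf}}(\sigma_vV_v-\varepsilon/2),\qquad \eta=1+V_o+tM,\qquad h(t)=\mathbb E\{M\phi'(\eta)\}.$$

The law of $(V_o,M)$ does not depend on $\sigma$, and $\mathbb EM=0$, $\mathbb EM^2\le1$.

At an internal vertex $v\ne o$, the symmetry of $\xi_v$ gives $\gamma_v=0$. The tree automorphisms act transitively on the leaves, so $\gamma_v=\sigma_vh(t)/\sqrt N$ at every leaf. Thus $\gamma$ is supported on the root whenever $h(t)=0$.

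The logistic function is strictly concave on $[0,2]$, so

$$d_0=\phi'(1)-\{\phi'(0)+\phi'(2)\}/2>0.$$

Since $\mathbb E\{\phi'(1+V_o)\mid U\}=\phi'(1)-d_0U_o$, we find

$$h(0)=-\frac{d_0}4\,\varepsilon(b\lambda^2)^{R/2}.$$

With probability at least $1/3$, at least a quarter of the leaves have $U_v=1$. Given such a $U$, the variable $M$ has variance at least $3/16$ and bounded fourth central moment. The conditional Paley–Zygmund inequality gives $\mathbb P(|M|\ge c)\ge c$, with a universal constant. By Lemma S.2,

$$c\le h'(t)\le1/4\qquad(0\le t\le1).$$

For small $\rho$, it follows that $h$ has a zero $t_*$, independent of $\sigma$, with

$$d_0\,\varepsilon(b\lambda^2)^{R/2}\le t_*\le1. \tag{13}$$

Take $t=t_*$. Then $\beta_o^*=1$, $\beta_v^*=\sigma_vt_*/\sqrt N$ at the leaves, and all other coefficients vanish. Moreover $\mathbb E\eta=1$, so the model belongs to $\mathcal T$.

*Part (c).* Here (13) gives $t_*^2\ge cN^{-\zeta}$. A vector with at most $p/4$ nonzero entries vanishes on at least $N/2$ leaves. Its squared error is therefore at least $t_*^2/2\ge cp^{-\zeta}$.

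*Part (b).* Here $t_*\ge c$ and $\varepsilon^2=\rho^2N^{-\kappa}$. Changing one sign $\sigma_v$ changes the law of $X$ by at most $C\varepsilon^2$ in Kullback–Leibler divergence. It changes $\eta$, as a function of $X$, by at most $2/\sqrt N$. The divergence between the two laws of $n$ observations is thus at most

$$Cn(\varepsilon^2+1/N)\le CnN^{-\kappa}.$$

For $n\le cp^\kappa$, this is at most $1/2$. Assouad's lemma [20] gives a risk of at least $cN(t_*^2/N)\ge c$. ∎

**Proof of Proposition 2.** Let $N=p-1$, and let $V_2,\dots,V_p$ be independent uniform signs. For fixed signs $\sigma_v$, put

$$M=N^{-1/2}\sum_{v>1}\sigma_vV_v.$$

Given these variables, let $U\in\{0,1\}$ have mean $\{1+\tanh(\rho M)\}/2$, where $\rho$ is a small constant. Put $V_1=U\xi$, with an independent uniform sign $\xi$, and set $X_v=1+V_v$. The covariance matrix is $\mathrm{diag}(1/2,1,\dots,1)$.

Take $\eta=1+V_1+tM$ and $h(t)=\mathbb E\{M\phi'(\eta)\}$. By symmetry, $\gamma_v=\sigma_vh(t)/\sqrt N$ for $v>1$. Since $\mathbb EM^2=1$ and $\mathbb EM^4\le3$,

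$$-h(0)=\frac{d_0}2\,\mathbb E\{M\tanh(\rho M)\}\asymp\rho,\qquad c\le h'(t)\le1/4\quad(0\le t\le1).$$

For small $\rho$, there is therefore a zero $t_*\in[c\rho,1]$, which does not depend on $\sigma$. Take $t=t_*$.

Changing one sign changes the conditional log odds of both $U$ and $Y$ by $O(N^{-1/2})$. The divergence for $n$ observations is at most $Cn/N$. Since $\beta_v^*=\sigma_vt_*/\sqrt N$ for $v>1$, Assouad's lemma gives a constant lower bound for $n\le cp$. ∎
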